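# The lot-sizing polytope with continuous start-up costs: complete descriptions and a sharp demand threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex hull $P$ of the single-item lot-sizing problem with continuous start-up costs, unit capacity and $p$ periods. Escalante, Marenco and Varaldo described $P$ when all demands lie in $(0,1]$ and the total demand $d_{1p}$ exceeds $p-1$. Let $\mu=\min\{d_{1p},\,p-d_{1p}\}$. For arbitrary feasible demands we give an extended formulation of $P$ of size $O((\mu+1)p^2)$. For all feasible demands with $\mu\le 1$ we give explicit descriptions in the original variables, separable in $O(p\log p)$ time. They cover the known case as well as the opposite case of low demands, and their production coefficients are $0$ or $\pm1$. We then show that the bound $\mu\le 1$ is best possible. For every $\varepsilon>0$, every rational cone $\{q\ge 0: Bq=0\}$ is isomorphic to a normal cone of $P$, modulo its equations, for some instance with $p-d_{1p}<1+\varepsilon$. Both for such instances and for those with $d_{1p}<1+\varepsilon$, facets can require arbitrarily large production coefficients, and general linear feasibility reduces to membership in $P$.

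**Keywords** Lot-sizing · Continuous start-up · Convex hull · Extended formulation · Universality

## 1 Introduction

This work deals with a machine that produces one item over the periods $T=\{1,\dots,p\}$, at most one unit per period. Period $t$ has demand $d_t\ge0$, and there is no initial stock. A *continuous start-up* is charged in each period with production, unless the machine ran at full capacity in the preceding period. This cost comes from the scheduling of fixed-speed water pumps (Toledo et al. 2008): a pump that delivers less than its capacity has been stopped and must be started again.

Let $x_t$ be the production in period $t$, and let $y_t$ and $a_t$ be its set-up and start-up variables. We write $d_{ij}=\sum_{t=i}^j d_t$, and likewise for other vectors indexed by periods. The feasible solutions are given by

$$0\le x_t\le y_t\qquad t\in T,\tag{1a}$$
$$a_1=y_1,\tag{1b}$$
$$a_{t+1}\ge y_{t+1}-x_t\qquad t\in T\setminus\{p\},\tag{1c}$$
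$$x_{1t}\ge d_{1t}\qquad t\in T,\tag{1d}$$
$$y_t,a_t\in\{0,1\}\qquad t\in T.\tag{1e}$$

We call $P$ their convex hull and $P_{LR}$ the linear relaxation of (1). We always assume $P\neq\emptyset$, that is, $d_{1t}\le t$ for all $t$.

The polytope $P$ was studied by Escalante et al. (2011, 2015). Theorem 10 of the latter paper describes $P$ by the so-called $(k_0,M)$-inequalities when $0<d_t\le1$ for all $t$, $d_1<1$ and $d_{1p}>p-1$. Their Theorem 11 separates these inequalities in $O(p^2)$ time. The hypotheses force $y=\mathbf 1$, and the proof is a reduction to the $(\ell,S)$-description of uncapacitated lot-sizing by Barany et al. (1984). The authors ask for further exponential families of valid inequalities and for other tractable cases. We know of no later description of $P$.

For the usual discrete start-ups, van Hoesel et al. (1994) describe the uncapacitated polytope and Constantino (1996) gives cutting planes for the capacitated one. Toy and Berk (2006) develop dynamic programs for the related warm/cold process under Wagner–Whitin-type costs. Without start-ups, the constant-capacity problem is polynomially solvable (Florian and Klein 1971) and has a linear programming formulation of size $O(p^3)$ (Pochet and Wolsey 1993).

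Our results are stated in terms of

$$\mu=\min\{d_{1p},\ p-d_{1p}\}.$$

The known description concerns instances with $p-d_{1p}<1$. We extend it in two ways and determine how far it can be extended.

- For **arbitrary demands**, $P$ has an extended formulation of size $O((\mu+1)p^2)$. Hence optimization and separation are polynomial (Theorem 1).
- For **all demands with $\mu\le1$**, we describe $P$ in the original variables and separate in $O(p\log p)$ time (Theorems 2–4). The set-up variables need no longer be fixed. For $d_{1p}\le1$ the description uses a new exponential family.
- For **every $\varepsilon>0$**, the facets through one face of $P$ can reproduce the extreme rays of any rational cone $\{q\ge0:Bq=0\}$, already when $p-d_{1p}<1+\varepsilon$ (Theorem 5). Facets with arbitrarily large production coefficients occur there and also when $d_{1p}<1+\varepsilon$ (Corollary 1 and Proposition 1).

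In particular, all polytopes with $\mu\le\mu_0$ can be described with production coefficients in $\{0,\pm1\}$ if and only if $\mu_0\le1$.

Section 2 treats general demands, Sect. 3 the case $\mu\le1$, and Sect. 4 the instances just beyond it. Section 5 lists open problems, and the Appendix works out an example. Running times count arithmetic operations and comparisons.

## 2 The polytope $P$ for general demands

It is often convenient to measure unused capacity. Put $u_t=1-x_t$ and $z_t=1-y_t$ for $t\in T$, and $v_t=a_{t+1}$ for $t<p$. We use the constants $v_p=1$ and $z_{p+1}=0$. Let

$$b_0=0,\qquad b_t=\min\{k-d_{1k}:\ t\le k\le p\}\quad (t\in T).$$

The sequence $b$ is nondecreasing, $t-d_{1p}\le b_t\le t$, and $b_p=p-d_{1p}$. After eliminating $a_1$, system (1) becomes

$$z_t\le u_t\le\min\{1,\ v_t+z_{t+1}\}\qquad t\in T,\tag{2a}$$
$$u_{1t}\le b_t\qquad t\in T,\tag{2b}$$
$$v_t,z_t\in\{0,1\}\qquad t\in T.\tag{2c}$$

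We write $P$ for the convex hull in either system of coordinates.

The construction in this section adapts standard tools. Lemma 1 is the extreme point property of Florian and Klein (1971). Dynamic programs on the resulting grid, without start-ups, are studied by Mehiri et al. (2026). The passage from paths to formulations follows Eppen and Martin (1987), and our treatment of a window of levels is that of van Herk (1992).

**Lemma 1** *Let $\Gamma=\{b_0,\dots,b_p\}+\mathbb Z$. Every extreme point of $P$ has $u_{1t}\in\Gamma$ for all $t\in T$.*

*Proof* Suppose $u_{1s}\notin\Gamma$ and let $J=\{t\in T:u_{1t}-u_{1s}\in\mathbb Z\}$. Add $\delta$ to the partial sums $u_{1t}$ with $t\in J$, keeping the other partial sums, $v$ and $z$ fixed. No constraint (2b) with $t\in J$ is tight. The value $u_t$ changes only if exactly one of $t-1,t$ lies in $J$. In that case $u_t$ is not an integer, so neither bound in (2a) is tight. Small $\delta$ of both signs therefore give feasible solutions, a contradiction. □

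**Definition 1** For $t\in T$ let

$$\Gamma_t=\Gamma\cap\big[\max\{0,\,t-d_{1p}-2\},\ \min\{t,\,b_p+1\}\big].$$

The *level network* has a source and a sink. For each $t\in T$ and each *level* $\xi\in\Gamma_t$ it has nodes $\mathsf S^0_t(\xi)$, $\mathsf S^1_t(\xi)$, $\mathsf R_t(\xi)$, $\mathsf L_t(\xi)$, and also $\mathsf F^0_t(\xi)$, $\mathsf F^1_t(\xi)$ if $\xi\le b_t$. The following arcs are present whenever both ends exist.

(i) Arcs from the source to $\mathsf S_1^0(0)$ and $\mathsf S_1^1(0)$, and from every $\mathsf F$-node of period $p$ to the sink.

(ii) The *production arcs* of period $t$:

- from $\mathsf S_t^1(\xi)$ to $\mathsf F_t^1(\xi+1)$;
- from $\mathsf S^0_t(\xi)$ to $\mathsf F^0_t(\xi)$, $\mathsf R_t(\xi)$ and $\mathsf L_t(\xi+1)$;
- from $\mathsf R_t(\xi)$ to $\mathsf R_t(\xi')$ and from $\mathsf L_t(\xi')$ to $\mathsf L_t(\xi)$, for consecutive $\xi<\xi'$ in $\Gamma$ with $\lfloor\xi\rfloor=\lfloor\xi'\rfloor$;
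- from $\mathsf R_t(\xi)$ and $\mathsf L_t(\xi)$ to $\mathsf F^1_t(\xi)$.

(iii) The *link arcs* of period $t<p$: an arc with label $\nu$ from $\mathsf F_t^o(\xi)$ to $\mathsf S_{t+1}^\zeta(\xi+\iota)$, for all $o,\nu,\zeta,\iota\in\{0,1\}$ with $o\le\nu+\zeta$.

We map a unit source–sink flow to a point $(u,v,z)$ as follows. The value $z_t$ is the flow entering the nodes $\mathsf S^1_t$. For $t<p$, $v_t$ is the flow on the link arcs of period $t$ with label 1. Finally, $u_t$ is the sum, over the production arcs of period $t$, of the flow times the signed change of level.

**Theorem 1** *For arbitrary feasible demands, $P$ is the image of the polytope of unit flows in the level network, which is acyclic and has $O((\mu+1)p^2)$ nodes and arcs. Any linear function can be optimized over $P$ in $O((\mu+1)p^2)$ time, and for rational data separation over $P$ is polynomial.*

*Proof* The set $\Gamma_t$ lies in an interval of length at most $\mu+2$, so $|\Gamma_t|\le(\mu+3)(p+1)$. Out-degrees are bounded and there are no cycles. The flow polytope is thus the convex hull of the source–sink paths.

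Starting at $\mathsf S^0_t(\xi)$, the $\mathsf R$-nodes lead to the levels in $[\xi,\lfloor\xi\rfloor+1)$ and the $\mathsf L$-nodes to those in $[\lfloor\xi\rfloor+1,\xi+1]$. Hence a route from $\mathsf S_t^\zeta(\xi)$ to a node $\mathsf F_t^o(\xi')$ requires $\zeta\le\xi'-\xi\le o$. This condition is also sufficient when $\xi+1\in\Gamma_t$.

It follows that the image of a path satisfies (2a) and (2c). Link arcs never lower the level, so $u_{1t}$ is at most the level of the $\mathsf F$-node visited in period $t$. This gives (2b).

Conversely, take an extreme point of $P$. Define $\xi_1=0$ and $\xi_{t+1}=\xi_t+u_t+\iota_t$, where $\iota_t=1$ if $\xi_t+u_t+1\le t-d_{1p}$ and $\iota_t=0$ otherwise. By Lemma 1, $\xi_t\in\Gamma$. Each step has $\xi_{t+1}\ge\xi_t+1$ or $\xi_{t+1}>t-d_{1p}-1$, so by induction $\xi_t\ge\max\{0,t-d_{1p}-2\}$.

Before the first $t$ with $\iota_t=1$ we have $\xi_{t+1}=u_{1t}$. From that period on, induction gives $\xi_{t+1}\le t-d_{1p}$. In both cases

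$$\xi_t+u_t\le\xi_{t+1}\le b_t\le\min\{t,b_p\}.$$

Thus $\xi_t,\xi_t+1\in\Gamma_t$ for every $t\in T$. There is therefore a path through the nodes $\mathsf S_t^{z_t}(\xi_t)$ and $\mathsf F_t^{o_t}(\xi_t+u_t)$, where $o_t=\min\{1,v_t+z_{t+1}\}$, whose link arcs have labels $v_t$. Its image is the given point.

Once the fractional parts of the $b_t$ are sorted, the network is built and a shortest path is found in time linear in its size. Separation follows from optimization (Grötschel et al. 1988). □

## 3 The polytope $P$ for high and for low demands

We now describe $P$ without auxiliary variables when $\mu\le1$. Both proofs use dependent randomized rounding, a method applied to uncapacitated lot-sizing by Bertsimas et al. (1999).

**Lemma 2** *Let $w=(x,y,a)\in\mathbb R^{3p}$. Suppose that for every $c\in\mathbb R^p$ there is a random feasible solution with $\mathbb E\tilde y=y$, $\mathbb E\tilde a=a$ and $\mathbb E[c\tilde x]\le cx$ (equivalently, $\mathbb E[c\tilde u]\ge cu$). Then $w\in P$.*

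*Proof* Take a valid inequality $cx+c'y+c''a\ge c_0$. Apply it to the random solution associated with $c$ and take expectations. This shows that $w$ satisfies it. □

Our random solutions are step functions on $\Omega=[0,1)$, and $|\cdot|$ denotes length. To *sort* $\Omega$ by a step function means to reorder the finitely many intervals on which the functions built so far are constant. Initial segments refer to the current order. We write $r^+=\max\{r,0\}$.

### 3.1 High demands

**Definition 2** For $k\in\{0,\dots,p\}$ and $S\subseteq\{k+1,\dots,p\}$, the *$(k,S)$-inequality* is

$$\sum_{t\le k}(u_t-z_t)+\sum_{t\in S}(u_t-z_t)\ \le\ b_k(1-z_{1p})+\sum_{t\in S}(b_t-b_k)(v_t-z_t).\tag{3}$$

**Theorem 2** *If $d_{1p}\ge p-1$, then $P$ is described by the inequalities (3) and*

$$0\le z_t\le u_t,\quad z_t\le v_t\le 1\quad(t\in T),\qquad z_{1p}\le1,\qquad z_t=0\ \text{ if } b_t<1.\tag{4}$$

*Proof* Here $b_p\le1$. A feasible solution with $z_s=1$ has $b_s=v_s=1$, and both $u$ and $z$ equal the $s$-th unit vector. It satisfies (4), and also (3), whose left side vanishes.

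A feasible solution with $z=0$ clearly satisfies (4). Let $j$ be the last element of $S$ with $u_j>0$, or $j=k$ if there is none. The left side of (3) is at most $u_{1j}\le b_j$. The right side is at least $b_j$, because $v_j=1$ when $j\in S$.

Now let $(u,v,z)$ satisfy (3) and (4), and fix $c$. Partition $\Omega$ into sets $\Omega_t$ of length $z_t$, for $t\in T$, and a set $\Omega_0$ of length $\lambda=1-z_{1p}$. On $\Omega_t$, let $\tilde u$ and $\tilde z$ be the $t$-th unit vector.

On $\Omega_0$ put $\tilde z=0$ and $\kappa_{p+1}=0$. For $t=p,\dots,1$, sort $\Omega_0$ by nondecreasing $\kappa_{t+1}$ and let $V_t$ be its initial segment of length $\min\{\lambda,v_t-z_t\}$. Set $\kappa_t=\max\{\kappa_{t+1},c_t\}$ on $V_t$ and $\kappa_t=\kappa_{t+1}$ elsewhere.

At each $\omega\in\Omega_0$, and for each $t$ with $\kappa_t(\omega)>0$, assign the amount $b_t-b_{t-1}$ to a period $j\ge t$ with $\omega\in V_j$ and $c_j=\kappa_t(\omega)$. Let $\tilde u_j$ be the total assigned to $j$. Then $\tilde u_{1j}\le b_j\le1$ and $c\tilde u=\sum_t(b_t-b_{t-1})\kappa_t$.

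Finally, let $\tilde v_t$ be the indicator of a set of length $v_t$ containing $\Omega_t\cup V_t$. The random solution is feasible, with $\mathbb E\tilde v=v$ and $\mathbb E\tilde z=z$.

For $\theta\ge0$ let $g_t=\sum_{j\ge t:\,c_j>\theta}(v_j-z_j)$. When $V_t$ is chosen, $\{\kappa_{t+1}>\theta\}$ is a final segment of $\Omega_0$. By induction, $|\{\kappa_t>\theta\}|=\min\{\lambda,g_t\}$. Let $k$ be the last period with $g_k\ge\lambda$, or $k=0$ if there is none. Since $g$ is nonincreasing, (3) and $u\ge z$ give

$$\sum_t(b_t-b_{t-1})\,|\{\kappa_t>\theta\}|=b_k\lambda+\sum_{j>k:\,c_j>\theta}(b_j-b_k)(v_j-z_j)\ \ge\sum_{j:\,c_j>\theta}(u_j-z_j).$$

Integrating over $\theta\ge0$ and adding the contribution of $\Omega_1,\dots,\Omega_p$, we obtain

$$\mathbb E[c\tilde u]\ge\sum_jc_j^+(u_j-z_j)+cz\ge cu.$$

Lemma 2 completes the proof. □

*Remark 1* Under the hypotheses of Escalante et al. (2015, Theorem 10) we have $b_t=t-d_{1t}<1$, hence $z=0$. For $k<p$ and $p\notin S$, (3) is then their $(k_0,M)$-inequality with $k_0=k+1$ and $M=\{k_0,\dots,p-1\}\setminus S$. Theorem 2 also allows zero demands, demands above the capacity, and $d_{1p}=p-1$, where a period may have no production.

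### 3.2 Low demands

When $d_{1p}\le1$, one period can supply the whole horizon. The capacity still matters, since producing a full unit avoids the next start-up.

**Definition 3** For $t\le\ell$ in $T$ let

$$h_{t\ell}=\min\big\{x_t,\ \ x_t-(1-d_{t\ell})(y_{t+1}-a_{t+1}),\ \ d_{t\ell}\,y_t,\ \ d_{t\ell}\,a_t\big\},$$

where the second entry is omitted for $t=p$. The *saturation inequalities* are the linear inequalities obtained from

$$\sum_{t=1}^{\ell}h_{t\ell}\ \ge\ d_{1\ell},\qquad \ell\in T,\tag{5}$$

by choosing one entry of each minimum.

**Theorem 3** *If $d_{1p}\le1$, then $P$ is the set of points of $P_{LR}$ that satisfy the saturation inequalities.*

*Proof* For a point of $P_{LR}$ put $\hat a_t=\min\{y_t,a_t\}$ and $\sigma_t=(y_{t+1}-a_{t+1})^+$, with $\sigma_0=\sigma_p=0$. Then $y_t=\hat a_t+\sigma_{t-1}$, $\sigma_t\le x_t\le y_t$, and

$$h_{t\ell}=\min\{x_t-\sigma_t+d_{t\ell}\sigma_t,\ \ d_{t\ell}\hat a_t\}\ge0.\tag{6}$$

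Consider first a feasible solution. If $h_{t\ell}=x_t$ for all $t\le\ell$, then (5) is (1d). Otherwise let $t$ be the first period with $h_{t\ell}<x_t$, so that $y_t=1$.

*Case 1: $a_t=0$.* Then $t>1$ and $h_{t-1,\ell}=x_{t-1}=1\ge d_{1\ell}$. ◊

*Case 2: $a_t=1$.* Since $\sigma_t=1$ forces $x_t=1$, each entry in (6) equals $x_t$ or $d_{t\ell}$. Thus $h_{t\ell}=d_{t\ell}$, and the left side of (5) is at least $x_{1,t-1}+d_{t\ell}\ge d_{1\ell}$. ◊

So the saturation inequalities are valid. Now let $(x,y,a)\in P_{LR}$ satisfy (5), and fix $c$. We build sets $\Sigma_t\subseteq Y_t$, where period $t$ is set up on $Y_t$ and saturated on $\Sigma_t$. The *price* of period $t$ is $0$ on $\Sigma_t$, $c_t^+$ on $Y_t\setminus\Sigma_t$, and $\infty$ elsewhere. Let $\kappa_t$ be the least price among periods $1,\dots,t$, with $\kappa_0=\infty$ and $\Sigma_0=\emptyset$.

For $t=1,\dots,p$, sort $\Omega$ by nonincreasing $\kappa_{t-1}$, with $\Sigma_{t-1}$ at the end. This is possible because $\kappa_{t-1}=0$ there. Let $A_t$ be the initial segment of length $\hat a_t$. It is disjoint from $\Sigma_{t-1}$, as $\hat a_t+\sigma_{t-1}\le1$. Put $Y_t=A_t\cup\Sigma_{t-1}$, which has length $y_t$, and let $\Sigma_t$ be the initial segment of $Y_t$ of length $\sigma_t$.

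Let $\tilde y_t$ be the indicator of $Y_t$, and $\tilde a_t$ the indicator of a set of length $a_t$ containing $A_t$. For $t=1$ this set is $A_1=Y_1$.

For $\theta\ge0$ put $g_t=\hat a_t$ if $c_t\le\theta$, and $g_t=\min\{\hat a_t,\sigma_t\}$ otherwise. In step $t$ the set $\{\kappa_{t-1}>\theta\}$ is an initial segment, and the price of $t$ is at most $\theta$ on the initial segment of length $g_t$. By induction,

$$|\{\kappa_\ell>\theta\}|\le(1-g_{1\ell})^+.$$

By (6), $h_{t\ell}\le d_{t\ell}g_t$ if $c_t\le\theta$, and $h_{t\ell}\le d_{t\ell}g_t+x_t-\sigma_t$ otherwise. Let $k$ be the last period with $g_{1k}<1$, or $k=0$ if there is none. Using (5) for $\ell=k$ when $k>0$, we get

$$\sum_\ell d_\ell\,|\{\kappa_\ell>\theta\}|\ \le\ d_{1k}-\sum_{t\le k}d_{tk}\,g_t\ \le\sum_{t:\,c_t>\theta}(x_t-\sigma_t).\tag{7}$$

For large $\theta$ the right side is zero. Hence $\kappa_\ell$ is finite whenever $d_\ell>0$.

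Assign each positive demand $d_\ell$ to a period $t\le\ell$ of price $\kappa_\ell$. Set $\tilde x_t=1$ if the price of $t$ is zero, and otherwise let $\tilde x_t$ be the total assigned to $t$. Since $d_{1p}\le1$, constraints (1a) and (1d) hold. Constraint (1c) holds because $Y_{t+1}=A_{t+1}\cup\Sigma_t$. Integrating (7) over $\theta\ge0$ yields

$$\mathbb E[c\tilde x]=\sum_{c_t\le0}c_ty_t+\sum_{c_t>0}c_t\sigma_t+\sum_{d_\ell>0}d_\ell\,\mathbb E\kappa_\ell\ \le\ \sum_{c_t\le0}c_ty_t+\sum_{c_t>0}c_tx_t\ \le\ cx.$$

By Lemma 2 the point lies in $P$. □

### 3.3 Separation

The fast separation of the $(\ell,S)$-inequalities (see Pochet and Wolsey 2006) carries over to both families.

**Theorem 4** *If $\mu\le1$, then separation over $P$ takes $O(p\log p)$ time.*

*Proof* First check (4), or the constraints of $P_{LR}$, in linear time.

For fixed $k$, a most violated inequality (3) puts in $S$ the periods $t>k$ with

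$$(u_t-z_t)-(b_t-b_k)(v_t-z_t)>0.$$

This expression is affine and nondecreasing in $b_k$. So each $t$ is selected for an interval of values of $k$, which binary search finds. We then sweep over $k$, maintaining the sum of the selected affine functions. Each function is added and removed at most once.

For (5), formula (6) writes $h_{t\ell}$ as the minimum of two affine functions of $d_{1\ell}$. Each is active for an interval of values of $\ell$, and the same sweep applies. □

## 4 The combinatorial structure of $P$ beyond the threshold

In Theorems 2 and 3 every production variable has coefficient $0$ or $\pm1$. The main result of this section shows that the facial structure becomes arbitrary as soon as $p-d_{1p}$ may exceed 1. It is modelled on the universality theorems of Billera and Sarangarajan (1996), De Loera and Onn (2006) and Průša and Werner (2015). Those results concern faces of other polytopes, whereas ours concerns normal cones.

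**Theorem 5** *Let $\varepsilon>0$, $B\in\mathbb Z^{m\times n}$ with $m,n\ge1$, and $C=\{q\in\mathbb R^n_+:Bq=0\}$. There are an instance with $p=3(m+1)(n+1)+n-1$ periods, rational demands $0<d_t\le1$ and $p-d_{1p}<1+\varepsilon$, and a nonempty face $F$ of $P$, with the following property.*

*The valid inequalities that are tight on $F$, modulo the equations of $P$, form a cone linearly isomorphic to $C$. The isomorphism takes the consecutive differences of the coefficients of $n+1$ specified variables $u_t$. In particular, the facets containing $F$ correspond to the extreme rays of $C$.*

The proof uses early periods to encode a piecewise linear function. A later period can leave capacity unused in two ways: by paying for the next start-up, or by having no set-up in the next period. Tight solutions of the two kinds force two distant slopes of the function to agree. Equalities of this sort suffice to express $Bq=0$.

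### 4.1 The instance

Decreasing $\varepsilon$, we assume that $1/\varepsilon$ is a multiple of 8. Let $M=1+2\max|B_{hl}|$, and set $B_{0l}=B_{h0}=0$. Lay the following segments end to end:

- $n$ *reference segments* of length 1;
- for $h=0,\dots,m$, a *block* made of one *flat segment* of length $M$ followed by $n$ segments of lengths $L_{hl}=M+B_{hl}-B_{h,l-1}\ge1$, for $l=1,\dots,n$.

Divide all lengths by the integer $D$ that makes their sum equal to $\varepsilon$. Note that $8$ divides $D$. Call the endpoints $0=\phi_0<\dots<\phi_N=\varepsilon$. With $s_h=n+h(n+1)$, block $h$ is $[\phi_{s_h},\phi_{s_{h+1}}]$, and $N=s_{m+1}$.

A *test* is one of the following $R=(m+1)n+m$ tuples of indices $i<i'\le o\le j<j'$.

| Test | $i$ | $i'$ | $o$ | $j$ | $j'$ |
|---|---|---|---|---|---|
| $\mathrm I(h,l)$, for $0\le h\le m$, $1\le l\le n$ | $l-1$ | $l$ | $s_h+1$ | $s_h+l$ | $s_h+l+1$ |
| $\mathrm{II}(h)$, for $1\le h\le m$ | $s_{h-1}$ | $s_h$ | $s_h$ | $s_h$ | $s_{h+1}$ |

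Let $p=N+2R+1$. Order the tests by nondecreasing $o$ and identify them with the periods $N+2,N+4,\dots,p-1$. For a test $k$, the letters $i,i',o,j,j'$ denote its indices, and $\psi_k=\phi_o<\varepsilon$. The periods $N+1,N+3,\dots,p$ are called *neutral*. Put

$$b_t=\phi_t\ \ (t\le N),\qquad b_{N+1}=\tfrac12,\qquad b_k=b_{k+1}=1+\psi_k\ \ (k\text{ a test}),$$

and $d_t=1-b_t+b_{t-1}$. Then $0<d_t\le1$, and $t-d_{1t}=b_t$ is nondecreasing, in agreement with Sect. 2. Also $p-d_{1p}<1+\varepsilon$.

Since $z_t=0$ for $t\le N+1$, we use the coordinates $u_1,\dots,u_p$, $v_1,\dots,v_{p-1}$ and $z_{N+2},\dots,z_p$. Their unit vectors are $\mathbf u_t,\mathbf v_t,\mathbf z_t$, and we put $\mathbf v_p=0$. A feasible solution is *plain* if $v_t+z_{t+1}\le1$ for all $t<p$. The plain solutions

$$0,\qquad \mathbf v_t,\qquad \mathbf v_t+\phi_1\mathbf u_t,\qquad \mathbf v_t+\mathbf u_t+\mathbf z_t\ \ (t\ge N+2)$$

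show that $P$ is full-dimensional in these coordinates. We write inequalities as

$$\sum_{t=1}^p c_tu_t-\sum_{t=1}^{p-1}\beta_tv_t+\sum_{t=N+2}^p\gamma_tz_t\le\alpha.\tag{8}$$

Let $E_0=0$ and $E_r=\phi_r\mathbf u_r+\mathbf v_r$ for $1\le r\le N$. For each test $k$, the following are plain feasible solutions:

$$\begin{aligned}
X_k(r)&=E_r+(1+\psi_k-\phi_r)\mathbf u_k+\mathbf v_k &&(r\ge o),\\
Y_k(r)&=E_r+(\psi_k-\phi_r)\mathbf u_k+\mathbf u_{k+1}+\mathbf v_{k+1}+\mathbf z_{k+1}&&(r\le o),\\
Z_k(r)&=E_r+\mathbf u_k+\mathbf v_k+\mathbf z_k&&(r\le o).
\end{aligned}$$

Let $W$ be the following list of $O(p)$ plain feasible solutions.

- **(W1)** $E_N$ and $E_N+\mathbf v_1$, and for each neutral $t$ the points $E_N+\mathbf v_t$ and $E_N+\mathbf v_t+\frac14\mathbf u_t$.
- **(W2)** For each test $k$, the points $X_k(j)$, $X_k(j')$, $Y_k(i)$, $Y_k(i')$ and $Z_k(o)$. For tests of type I, also $Z_k(o-1)$.
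- **(W3)** For each $r=2,\dots,N$, one point of (W2) with argument $r$, in which $E_r$ is replaced by $E_1+(\phi_r-\phi_1)\mathbf u_r+\mathbf v_r$. The tests of type I provide such a point for every $r$.

We take $F$ to be the smallest face of $P$ containing $W$.

### 4.2 The inequalities that are tight on $F$

Given reals $\tau_1,\dots,\tau_{n+1}$, let $f$ be the continuous piecewise linear function on $[0,\varepsilon]$ with $f(0)=0$ and the following slopes. On flat segments the slope is $0$. On the $l$-th reference segment, and on the $l$-th non-flat segment of each block, it is $\tau_l$. With $q_l=\tau_l-\tau_{l+1}$, summation by parts gives

$$\sum_{l=1}^nL_{hl}\tau_l-\tau_{n+1}\Big(M+\sum_{l=1}^nL_{hl}\Big)=M\Big(\sum_{l=1}^n l\,q_l-\tau_{n+1}\Big)+\sum_{l=1}^nB_{hl}q_l .$$

Since row $0$ of $B$ is zero, it follows that

$$f\text{ has mean slope }\tau_{n+1}\text{ on every block}\iff \tau_{n+1}=\sum_l l\,q_l\ \text{ and }\ Bq=0.\tag{9}$$

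**Definition 4** For $q\in C$, let $\tau_{n+1}=\sum_l l\,q_l$ and $\tau_l=\tau_{l+1}+q_l$, and let $f$ be as above. The inequality $\mathcal I(q)$ is (8) with $\alpha=f(\varepsilon)$ and the following coefficients.

- For $t\le N$: $c_t=\tau_1$ and $\beta_t=\tau_1\phi_t-f(\phi_t)$.
- For neutral $t$: $c_t=\beta_t=0$.
- For a test $k$: $c_k=\tau_l$ if $k=\mathrm I(h,l)$, $c_k=\tau_{n+1}$ if $k=\mathrm{II}(h)$, and

$$\begin{aligned}
\beta_k&=f(\phi_j)+c_k(1+\psi_k-\phi_j)-\alpha,\\
\gamma_{k+1}&=\alpha-f(\phi_i)-c_k(\psi_k-\phi_i),\\
\gamma_k&=\alpha-f(\psi_k)-c_k+\beta_k.
\end{aligned}\tag{10}$$

For $q\in C$ we have $2\tau_{n+1}\ge\tau_1\ge\dots\ge\tau_{n+1}\ge0$. All slopes of $f$ lie in $[0,\tau_1]$. Hence $0\le f\le\alpha\le\varepsilon\tau_1$, and $\beta_t\ge0$ for $t\le N$, with $\beta_1=0$.

**Lemma 3** *Let $q\in C$ and let $k$ be a test. The function $f(\xi)-c_k\xi$ attains its maximum over $[0,\psi_k]$ at $\phi_i$ and $\phi_{i'}$, and its maximum over $[\psi_k,\varepsilon]$ at $\phi_j$ and $\phi_{j'}$.*

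*Proof* Let $\hat f$ agree with $f$ on $[0,\phi_n]$ and continue with slope $\tau_{n+1}$. It is concave. By (9), $f-\hat f$ vanishes at both ends of each block. Within a block it is first nonincreasing and then nondecreasing. Hence $f\le\hat f$.

The function $\hat f$ has slope $c_k$ on $[\phi_i,\phi_{i'}]$ and equals $f$ at both ends of this interval. This proves the first claim. For tests of type II, the same argument proves the second.

For $k=\mathrm I(h,l)$, use instead the function on $[\psi_k,\varepsilon]$ that equals $f$ up to the end of block $h$ and $\hat f$ afterwards. It is concave and majorizes $f$. On $[\phi_j,\phi_{j'}]$ it equals $f$ and has slope $c_k$. □

**Lemma 4** *For every $q\in C$, the inequality $\mathcal I(q)$ is valid for $P$ and tight on $W$.*

*Proof* The left side has value $f(\phi_r)$ at $E_r$, and also at its replacement in (W3). Tightness on $W$ then follows from (10), Lemma 3, and the equality $f(\phi_{o-1})=f(\phi_o)$ for tests of type I.

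For validity, take a feasible solution and let $\xi=u_{1N}\le\varepsilon$. The periods $t\le N$ contribute at most $f(\xi)$ to the left side. This is clear if $\xi=0$. Otherwise let $r\le N$ be the last of them with $u_r>0$. Then $\xi\le\phi_r$, and $v_r=1$ because $z_{r+1}=0$. So their contribution is at most

$$\tau_1\xi-\beta_r=f(\phi_r)-\tau_1(\phi_r-\xi)\le f(\xi).$$

The rest of the left side is the sum, over all tests, of

$$\Theta_k=c_ku_k-\beta_kv_k+\gamma_kz_k+\gamma_{k+1}z_{k+1}.$$

By Lemma 3, together with $\tau_1\le2c_k$ and $\varepsilon\le\frac18$,

$$\beta_k\ \ge\ f(\psi_k)+c_k-\alpha\ \ge\ c_k-\varepsilon\tau_1\ \ge\ \tfrac34c_k.\tag{11}$$

If $u_k\le\frac34$ and $z_{k+1}=0$, then $z_k=0$ and $u_k\le\frac34v_k$, so $\Theta_k\le0$. Call a test *exceptional* if it fails one of these two conditions. Since $u_{1p}<\frac98$, at most one period has $u_t>\frac34$, and so at most one test is exceptional. If there is none, the left side is at most $f(\xi)\le\alpha$. Otherwise it suffices to show $f(\xi)+\Theta_k\le\alpha$ for the exceptional test $k$.

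*Case 1: $z_{k+1}=1$.* Then $z_k=0$ and $0\le u_k\le\psi_k-\xi$. By Lemma 3 and (10),

$$f(\xi)+\Theta_k\le f(\xi)+c_k(\psi_k-\xi)+\gamma_{k+1}\le\alpha.\qquad\Diamond$$

*Case 2: $z_k=1$.* Then $z_{k+1}=0$, $u_k=v_k=1$ and $\xi\le\psi_k$. Hence

$$f(\xi)+\Theta_k\le f(\psi_k)+c_k-\beta_k+\gamma_k=\alpha.\qquad\Diamond$$

*Case 3: $z_k=z_{k+1}=0$ and $u_k>\frac34$.* Then $v_k=1$ and $u_k\le1+\psi_k-\xi'$, where $\xi'=\max\{\xi,\psi_k\}$. By Lemma 3 and (10),

$$f(\xi)+\Theta_k\le f(\xi')+c_k(1+\psi_k-\xi')-\beta_k\le\alpha.\qquad\Diamond$$

Thus $\mathcal I(q)$ is valid. □

**Lemma 5** *If (8) holds for all plain feasible solutions and is tight on $W$, then it equals $\mathcal I(q)$ for some $q\in C$. Moreover, there are plain feasible solutions $w^1,\dots,w^n$, independent of $q$, such that $w^l$ has slack $q_l/D$ in $\mathcal I(q)$.*

*Proof* Define $f(\phi_r)$ as the value of the left side of (8) at $E_r$, and interpolate linearly. Let $\tau_l$ be the slope of $f$ on the $l$-th reference segment, let $\tau_{n+1}$ be its mean slope on block $0$, and put $q_l=\tau_l-\tau_{l+1}$.

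Tightness on (W1) gives $\alpha=f(\varepsilon)$, $\beta_1=0$, and $c_t=\beta_t=0$ for neutral $t$. In particular $c_1=\tau_1$. The replacement in (W3) changes the left side by $\phi_1(c_1-c_r)$. Hence $c_r=\tau_1$ and $\beta_r=\tau_1\phi_r-f(\phi_r)$ for all $r\le N$.

Comparing $Y_k(i)$ with $Y_k(i')$, and $X_k(j)$ with $X_k(j')$, we obtain

$$c_k=\frac{f(\phi_{i'})-f(\phi_i)}{\phi_{i'}-\phi_i}=\frac{f(\phi_{j'})-f(\phi_j)}{\phi_{j'}-\phi_j}.$$

For $k=\mathrm I(h,l)$, this says that $c_k=\tau_l$ and that $f$ has slope $\tau_l$ on the $l$-th non-flat segment of block $h$. The points $Z_k(o-1)$ and $Z_k(o)$ show that $f$ is constant on the flat segment of that block. The tests of type II show that every block has mean slope $\tau_{n+1}$, and that $c_k=\tau_{n+1}$ for these tests. By (9), $\tau_{n+1}=\sum_l l\,q_l$ and $Bq=0$. Tightness at $X_k(j)$, $Y_k(i)$ and $Z_k(o)$ gives (10).

It remains to prove $q\ge0$. The left side at $Y_k(r)$ equals $f(\phi_r)-c_k\phi_r$ plus a term independent of $r$. For $l<n$ take $k=\mathrm I(0,l)$ and $w^l=Y_k(l+1)$. For $l=n$ take $k=\mathrm{II}(1)$ and $w^n=Y_k(n-1)$. In both cases $Y_k(l)$ is tight, so $w^l$ has slack $(\tau_l-\tau_{l+1})/D=q_l/D$. This slack is nonnegative. □

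*Proof of Theorem 5* By Lemmas 4 and 5, the valid inequalities tight on $F$ are exactly the $\mathcal I(q)$ with $q\in C$. The map $\mathcal I$ is linear. Its inverse takes the consecutive differences of the coefficients $c_k$ of the tests $\mathrm I(0,1),\dots,\mathrm I(0,n),\mathrm{II}(1)$. As $P$ is full-dimensional in our coordinates, the extreme rays of this normal cone are the facet-defining inequalities tight on $F$. □

### 4.3 Consequences for facets and separation

**Corollary 1** *Fix $\varepsilon>0$. The following hold for the class of instances with $p-d_{1p}<1+\varepsilon$.*

*(i) For every positive integer vector $\bar q\in\mathbb Z^n$, $n\ge2$, some instance has a facet in which the coefficients of $n+1$ production variables have consecutive differences equal to a nonzero multiple of $\bar q$.*

*(ii) There are instances whose demands have a common denominator $O(p)$, with a facet that needs a production coefficient of absolute value $2^{\Omega(\sqrt p)}$ in any integer form.*

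*(iii) Deciding whether an integer system of $m$ equations in $n$ variables has a nonnegative real solution reduces to one membership test in $P$ with $p=O(mn)$. The reduction uses $O(mn)$ operations on numbers of polynomial size.*

*Proof* For (i), apply Theorem 5 to the equations $\bar q_{l+1}q_l=\bar q_lq_{l+1}$, for which $C$ is a ray. For (ii), use the equations $q_{l+1}=2q_l$. Then $p=\Theta(n^2)$ and $D=O(p)$, and two nonzero differences of coefficients have ratio $2^{n-1}$.

For (iii), write the system as $Gq=g$, and let $B=(G\mid -g)$. We now denote by $n$ the number of columns of $B$. The system has a nonnegative solution if and only if some $q\in C$ has $q_n>0$.

By Lemma 1, the vertices of $P$ have coordinates in $\frac1D\mathbb Z\cap[-1,1]$. By Cramer's rule, each facet has an integer normal with entries bounded in absolute value by $\Delta=(6pD)^{3p}$. Let $\bar w$ be the average of the list $W$, and put

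$$w^*=\bar w+\delta(\bar w-w^n),\qquad \delta=\frac1{3p\,\Delta\, D\,|W|}.$$

A facet not containing $F$ has slack at least $1/D$ at some point of $W$, hence at least $1/(D|W|)$ at $\bar w$. Moving to $w^*$ changes this slack by at most $3p\Delta\delta$, so $w^*$ satisfies the facet inequality. The other facets have the form $\mathcal I(q)$, and every $\mathcal I(q)$ has slack $-\delta q_n/D$ at $w^*$. Therefore $w^*\in P$ if and only if the system has no nonnegative solution.

Each point of $W$ has a bounded number of nonzero entries, so the instance and $w^*$ are computed in $O(p)$ operations. □

By (iii), extending Theorem 4 to $\mu<1+\varepsilon$ would decide general linear feasibility in $O(mn\log(mn))$ operations. We finish by transferring these results to low demands, reversing the direction of time.

**Proposition 1** *Corollary 1 also holds for the class of instances with $d_{1p}<1+\varepsilon$.*

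*Proof* Start from the instance of Sect. 4.1 and write $t^*=p+3-t$. Let $P'$ be the polytope with $p+2$ periods and demands $d'_1=d'_2=0$ and $d'_{t^*}=b_t-b_{t-1}$ for $t\in T$. Its total demand is $b_p<1+\varepsilon$.

Consider the face of $P'$ given by $x'_{1,p+2}=b_p$ and $y'_s=a'_s=1$ for $s\le3$. On it, the demand constraints read $\sum_{r\le t}x'_{r^*}\le b_t$. For $t\le N$ we get $x'_{(t+1)^*}<1$, so $y'_{t^*}\le a'_{t^*}$ is valid on this face. Imposing equality for all $t\le N$ gives a face $F'$ of $P'$.

Let $H$ be the affine space defined by all these equations. Coordinates on $H$ are $x'_1-x'_2$ and

$$u_t=x'_{t^*}\ \ (t\in T),\qquad v_t=a'_{t^*}\ \ (t<p),\qquad z_{t+1}=y'_{t^*}-a'_{t^*}\ \ (N<t<p).$$

Let $Q$ be the projection of $F'$ onto $(u,v,z)$. Every plain feasible solution of the original instance lies in $Q$. Indeed, (2) turns into (1) when we take $x'_1=x'_2=(b_p-u_{1p})/2$. In particular, $Q$ is full-dimensional.

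We claim that every $\mathcal I(q)$ is valid for $Q$. Take a feasible solution in $F'$. Whenever $a'_{t^*}=1$ and $y'_{t^*}=0$, reset $a'_{t^*}$ to $0$. This changes the left side of $\mathcal I(q)$ by $\beta_t+\gamma_{t+1}$, where $N<t<p$. The change is nonnegative, since by (10) and (11) every test $k$ satisfies

$$\beta_{k-1}+\gamma_k=\gamma_k\ge0,\qquad \beta_k+\gamma_{k+1}\ge\tfrac34c_k-\varepsilon c_k\ge0.$$

After these resets the projected point satisfies (2), and Lemma 4 proves the claim. By Lemma 5, the valid inequalities of $Q$ that are tight on $W$ are exactly the $\mathcal I(q)$.

By Lemma 1, the vertices of $Q$ have coordinates in $\frac1D\mathbb Z\cap[-1,1]$. So the proof of (iii) applies to $Q$. The face $F'$ is invariant under exchanging $x'_1$ and $x'_2$. Hence $w^*\in Q$ if and only if its lift to $H$ with $x'_1=x'_2$ lies in $P'$. This proves (iii).

In (i) and (ii), $C$ is a ray, so for $q\neq0$ the inequality $\mathcal I(q)$ defines a facet of $Q$ containing $E_N$. The fibre of $F'$ over $E_N$ is a nondegenerate segment, because $x'_1+x'_2=b_p-\varepsilon\in(0,1)$ there. Thus $F'$ is full-dimensional in $H$, and $\mathcal I(q)$ defines a facet of $F'$.

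This facet is cut out by a facet of $P'$, whose inequality agrees on $H$ with a positive multiple of $\mathcal I(q)$. Only one of the equations defining $H$ involves production variables, and it gives them all the same coefficient. The differences of production coefficients are therefore preserved up to that multiple. □

## 5 Conclusions and open problems

We have described $P$ for all feasible demands by an extended formulation, and in the original variables whenever the total demand is at most $1$ or at least $p-1$. Neither bound can be relaxed if the production coefficients are to remain bounded. Just below $p-1$, the normal cones of $P$ already include every cone $\{q\ge0:Bq=0\}$ with $B$ rational.

The threshold is a worst-case statement about total demand, and particular demand patterns with $\mu>1$ may still have simple descriptions. Our construction uses many distinct fractional parts of the numbers $b_t$. It is natural to ask for an explicit description when their number and $\mu$ are both bounded. We also do not know whether $P$ always has an extended formulation of size $o(p^3)$.

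## Appendix: An example

Take $m=n=1$, $B=(0)$ and $\varepsilon=\frac18$ in Sect. 4.1. Then $N=5$, $D=40$, $p=12$ and

$$d=\tfrac1{40}\,(39,39,39,39,39,25,18,40,39,40,39,40),$$

so $p-d_{1p}=1.1$. The tests $\mathrm I(0,1)$, $\mathrm{II}(1)$ and $\mathrm I(1,1)$ are the periods 7, 9 and 11.

For $q=1$ we have $\tau_1=2$ and $\tau_2=1$, and $40f$ takes the values $0,2,2,4,4,6$ at $\phi_0,\dots,\phi_5$. Multiplied by 20, the inequality $\mathcal I(1)$ reads

$$\begin{aligned}&40(u_1+u_2+u_3+u_4+u_5+u_7+u_{11})+20u_9+z_8+z_{10}-z_{12}\\&\qquad\le\ 3+v_2+v_3+2v_4+2v_5+38v_7+19v_9+39v_{11}.\end{aligned}$$

Since $C=\mathbb R_+$, Theorem 5 shows that it defines a facet. Its nonzero production coefficients have two different absolute values, which Theorems 2 and 3 exclude when $\mu\le1$.
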